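# The Memory Needed for One-Pass Compression Using Mis-aligned Side-information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory an encoder needs to compress, with zero error, a binary iid source whose side-information differs from it by random insertions, deletions and substitutions. The encoder reads each sequence once, advances its two heads as it likes, and may toss fair coins. We show that if insertions and deletions both have positive probability, however small, then an encoder with at most $c\log\log n$ states gains asymptotically nothing from the side-information, where $n$ is the length. For small edit probabilities (up to $0.1$ each for an unbiased source), we construct a randomized encoder whose rate is within any fixed $\epsilon$ of the optimum. It has $O(\log\log n)$ states when the model parameters are rational, and a factor $O(\log\log\log n)$ more otherwise. Where both results apply, the best rate drops from the entropy to the conditional entropy at $(1+o(1))\log_2\log\log n$ bits of memory.

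## I. Introduction

Ma, Ramchandran and Tse [1] studied the compression of a source $\mathbf X$ when the encoder and the decoder both hold an edited version $\mathbf Y$ of it. For pure deletion, their algorithm aligns the sequences by a greedy left-to-right scan and uses $O(n)$ memory. For general edits, it replaces the scan by a dynamic program over the two complete sequences. This raises a question: how far can the memory be reduced? In particular, can some finite-state scan do for general edits what the greedy scan does for deletions?

In this paper we show that no finite-state scan can. For small edit probabilities we also determine how the memory must grow with the length.

The following example shows the difficulty:
$$
\begin{aligned}
\mathbf Y&=(0,1,1,0,1,0,0,1),\\
\mathbf X&=(0,0,1,0,0,1),\\
\mathbf X'&=(0,0,1,0,1,1,0,1,0,0,1).
\end{aligned}
$$
Here $\mathbf X$ arises by deleting $Y_2$ and $Y_3$, and $\mathbf X'$ by inserting $0,1,0$ after $Y_1$. An encoder that has read four bits of the source and four bits of $\mathbf Y$ cannot tell the cases apart. Its $\mathbf Y$-head is behind in the first case and ahead in the second. Thus an encoder that loses the alignment must search for it in both directions.

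The optimal rate for pure deletion was studied in [2]. For edit probabilities at most $d$, a gap of $O(d^{2-\epsilon})$ from the optimal rate is reported in [1]. Wang et al. [3] treat insertions and deletions over general alphabets, again by dynamic programming. Streaming algorithms for edit distance [4], [5] are designed for a small number of edits, whereas here a constant fraction of the bits is edited.

Our encoders are finite-state encoders in the sense of Ziv and Lempel [6], with a second input tape. The deterministic version of this model is due to Becher, Carton and Heiber [7]. They proved that, almost surely, a uniformly random sequence does not help a finite automaton compress an *independent* one. Our lower bound gives an analogous conclusion, in expected length, for sequences that are nearly copies of each other. It is also related to the fact that a single finite automaton cannot search the line with finite mean hitting times [8]. Our automaton has an advantage over that searcher, since the bits it reads carry information about where the alignment is. Our algorithm exploits this advantage.

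The key ideas are:

1. For the lower bound, we measure the distance between the heads by the expected progress of the leading head while the trailing head clears its backlog. On at least one side of the alignment, this distance is almost a submartingale.
2. For the algorithm, we use runs of $k$ ones as landmarks. Recognizing them takes $O(k)$ states, and they indicate which head is ahead at distances exponential in $k$. The resulting feedback keeps the heads together for a time doubly exponential in $k$.

The feedback adapts the early–late correlation of delay-lock tracking [9]. Its timers are probabilistic, in the spirit of approximate counting [10].

Section II defines the model. Section III presents the lower bound, and Section IV presents the algorithm and its performance. The proofs are in the appendices.

*Notation:* Logarithms are to base 2, except for $\ln$. The binary entropy function is $h_2$. The letters $c$ and $C$ denote positive constants that depend only on the source parameters and may change from line to line. We write $\operatorname{osc}f=\max f-\min f$.

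## II. Problem Setup

We use the source model of [1]. Let $\mathbf Z_X$ be iid Bernoulli$(p)$ of length $n$, with $0<p<1$. Let $\mathbf Z_Y$ be its image under a binary symmetric channel with crossover probability $q$. The sequences $\mathbf X$ and $\mathbf Y$ are obtained from $\mathbf Z_X$ and $\mathbf Z_Y$ through independent iid deletion patterns $\mathbf D_X$ and $\mathbf D_Y$, with deletion probabilities $d_X,d_Y<1$. Seen from $\mathbf Y$, the parameter $d_X$ governs deletions and $d_Y$ governs insertions. Put
$$s_X=1-d_X,\quad s_Y=1-d_Y,\quad p_X=p,\quad p_Y=p(1-q)+(1-p)q.$$
The optimal rates with and without side-information are
$$R_{opt}=\lim_{n\to\infty}H(\mathbf X|\mathbf Y)/n,\qquad R_0=s_Xh_2(p).$$

A *one-pass encoder* has $S$ states, one of which is initial. Each state is an $X$-state, a $Y$-state or a coin state. In an $X$-state or $Y$-state, the encoder reads the next bit of that sequence, or is told that the sequence is exhausted. In a coin state it observes a fair coin toss. The state and the observation determine the next state and a string to be appended to a write-only output. The encoder stops after the step in which it is told that $\mathbf X$ is exhausted.

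The memory of the encoder is $\log S$ bits. It has no separate clock or position counter. Its transition table may depend on $n$ and on the source parameters, and is not counted as memory.

The encoder is *lossless* if, for all binary inputs $\mathbf x,\mathbf y$ of length at most $n$, it stops with probability one and $\mathbf x$ is determined by $\mathbf y$ and the output. The decoder does not see the coins and is otherwise unrestricted. We write $L_M$ for the output length.

For the analysis we extend the source model to infinite length, and call the run on the extended sequences the *infinite run*. It agrees with the actual run until a sequence is reported exhausted. We use the following terms for it.

- *Column* $t$ is $(Z_{X,t},Z_{Y,t},D_{X,t},D_{Y,t})$, and *time* is the number of input bits read.
- The *position* of a head is the column of the last bit it read, initially $0$.
- The *frontier* is the larger of the two positions, and the *lag* is their absolute difference.
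- The *backlogs* $b_X$ and $b_Y$ count the unread bits of $\mathbf X$ and $\mathbf Y$ in the columns up to the frontier. One backlog is zero, and the other is at most the lag.
- The *history* consists of the columns up to the frontier and the coins tossed so far.

Columns can be drawn at the moment a head first needs them. Hence, at any stopping time, the columns beyond the frontier are iid and independent of the history. We call them *fresh*.

## III. Lower Bound on the Memory

### A. Insertions and deletions

**Theorem 1.** *Fix $p,d_X,d_Y\in(0,1)$ and $q\in[0,1]$. There is $c>0$ such that every sequence of lossless one-pass encoders with at most $c\log\log n$ states satisfies*
$$\liminf_{n\to\infty}\mathbb E[L_M]/n\ \ge\ R_0.$$

The proof is in Appendix A, and the intuition is as follows. The encoder eventually enters a strongly connected set of states. When its heads are far apart, they move at a speed ratio determined by that set. The ratio is the same on both sides of the alignment, so it cannot pull the heads together from both sides. A burst of $2^{O(S)}$ edits puts the encoder far out on an unfavorable side, from which the return is at least as slow as that of an unbiased random walk. Consequently the heads are close at only about $\sqrt n\exp(2^{O(S)})$ times.

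**Remark 1.** Describing all the edits gives $R_{opt}\le h_2(d_X)+h_2(d_Y)+h_2(q)+d_Y$. For $p=1/2$ and $d_X=d_Y=q=0.01$, we get $R_{opt}<0.26$, while $R_0=0.99$. As the edit probabilities decrease to zero, the gap forced by Theorem 1 tends to $h_2(p)$.

### B. Comparison to the pure deletion case

The assumption that both $d_X$ and $d_Y$ are positive cannot be dropped. Let $p=1/2$, $q=d_Y=0$ and $d_X<1/2$. The greedy scan of [1] reads a bit of $\mathbf X$ and then reads $\mathbf Y$ until that bit appears. Its lag after $i$ matches satisfies
$$e_{i+1}=\max(0,\ e_i+G_i-G_i'),$$
where $G_i$ and $G_i'$ are geometric with means $1/s_X$ and $2$. These variables may be taken independent. Indeed, each comparison of two distinct bits of $\mathbf Y$ involves an earlier bit that is never compared again, so the outcomes are independent fair bits.

The drift is negative, so the lags have uniformly exponential tails. This is essentially the recurrence of the greedy scan observed in [1]. Combining the scan with the coding stage of Section IV gives rate at most $R_{opt}+\epsilon$ with a number of states independent of $n$; see the end of Appendix B.

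## IV. Algorithm for Small Edit Probabilities

Let $p_*=\max(p_X,p_Y)$ and $\theta=p(1-q)$. Throughout this section we assume
$$s_Xs_Y\theta>p_*^{3/2}.\tag{4.1}$$
For every $p$, this holds when $d_X,d_Y,q$ are small enough. For $p=1/2$ it reads $(1-d_X)(1-d_Y)(1-q)>2^{-1/2}$, which holds when all three are at most $0.1$.

### A. Algorithm for insertions, deletions and substitutions

Define $\gamma\in[0,1/2)$ by $s_Xs_Y\theta=p_*^{1+\gamma}$. Fix $a>1$ and $0<\beta\le1/10$ with
$$a(3/2+\gamma)+\beta<2.\tag{4.2}$$
Let $r_k=\lceil p_*^{-k}\rceil$. The *levels* are the distinct integers $\lceil a^i\rceil$, $i\ge0$, up to the first one, $m$, for which $r_m\ge(\log n)^{2/\beta}$. Put $r=r_m$. Then $m=O(\log\log n)$, and $r$ is polylogarithmic in $n$.

The encoder uses two operations on a head $A\in\{X,Y\}$.

- A *push of size $x$* reads a number of bits that is geometric on $\{0,1,\dots\}$ with mean $s_Ax$.
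- A *window at level $k$* repeats the following a number of times that is geometric on $\{1,2,\dots\}$ with mean $r_k$: read a *block* of $k$ bits with head $A$, give the other head a push of size $k/s_A$, and toss a dummy coin with success probability $p_A^k$. The *score* of the window is
$$\mathbf 1\{\text{some block is all ones}\}-\mathbf 1\{\text{some dummy coin succeeds}\}.$$

The encoder runs the following two stages concurrently.

**1) Tracking.** The heads move in rounds, each with five steps.

- (a) Go through the levels from the top down. Select level $k>1$ with probability $1/(k^4r_k)$ when it is reached, and select level $1$ if no other is selected. Let $(A,A')$ be $(X,Y)$ or $(Y,X)$ with equal probability.
- (b) Run a window on $A$ at the selected level $k$, with score $e_1$.
- (c) Give each head a push of size $k$.
- (d) Run a window on $A'$ at level $k$, with score $e_2$.
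- (e) Give a push of size $\lceil\sqrt{r_k}\rceil$ to $A'$ if $e_1e_2=1$, and to $A$ if $e_1e_2=-1$.

**2) Coding.** Fix an integer $N$ and a power of two $\ell$. The output is a script made of three kinds of instruction.

- A *literal*, coded as $00$ followed by a bit, produces that bit.
- A *skip*, coded as $01$, consumes one bit of $\mathbf Y$.
- A *segment instruction*, coded as $1$ followed by a length in $\{0,\dots,N\}$ and a codeword, consumes the next string $\mathbf y$ of that length and produces a string $\mathbf x$. The codeword is the Shannon codeword of $\mathbf x$ given $\mathbf y$ in the source model of length $N$.

The encoder stores the bits it reads in batches of $\ell$ reads, except that the first batch has a uniformly random length in $\{1,\dots,\ell\}$. After each batch, it outputs a shortest script that consumes exactly the stored bits of $\mathbf Y$ and produces exactly the stored bits of $\mathbf X$. When either sequence is reported exhausted, it outputs all stored and remaining bits of $\mathbf X$ as literals.

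The decoder executes the script. It recovers $\mathbf X$ for all inputs and coin tosses.

### B. Performance analysis

**Theorem 2.** *Assume (4.1) and let $\epsilon>0$. For suitable constants $N$ and $\ell$, the algorithm can be implemented as a lossless one-pass encoder with*
$$\limsup_{n\to\infty}\mathbb E[L_M]/n\ \le\ R_{opt}+\epsilon.$$
*It has $O_\epsilon(\log\log n)$ states if $p,q,d_X,d_Y$ are rational. For arbitrary parameters, with rounded coin probabilities, it has $O_\epsilon(\log\log n\cdot\log\log\log n)$ states.*

The proof is in Appendix B. Intuitively, steps (b)–(d) move the two heads through the columns at the same average speed. If $A$ leads, the second window revisits columns covered by the first. The scores are then positively correlated, and step (e) tends to advance the trailing head. If $A$ trails by much, the windows rarely overlap and step (e) is nearly unbiased. Condition (4.1) ensures that landmarks survive the edits often enough for this feedback to overcome the random fluctuations.

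**Remark 2.** Suppose that $d_X,d_Y>0$ and (4.1) holds, and fix $\delta>0$. By Theorem 1, a memory of $(1-\delta)\log\log\log n$ bits permits no rate below $R_0$. By Theorem 2, with $\epsilon$ decreasing slowly in $n$, a memory of $(1+\delta)\log\log\log n$ bits attains $R_{opt}$.

Table I summarizes the results.

**Table I.** States needed for rate $R_{opt}+\epsilon$, where $0<\epsilon<R_0-R_{opt}$ is fixed.

| Edits | States |
|---|---|
| Pure deletion, $p=1/2$, $d_X<1/2$ | $O(1)$ |
| $d_X,d_Y>0$, any parameters | $\Omega(\log\log n)$ |
| $d_X,d_Y>0$, rational parameters satisfying (4.1) | $\Theta(\log\log n)$ |

## V. Concluding Remarks

We have shown that side-information subject to both insertions and deletions is useless to a zero-error one-pass encoder with bounded memory. For small edit probabilities, we have located the memory threshold at which it becomes fully useful. Three questions remain open: (1) whether Theorem 1 is tight when (4.1) fails, (2) whether Theorem 2 can be achieved without coins, and (3) whether the lower bound survives when the $\mathbf Y$-head may move backwards.

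## Appendix A: Proof of Theorem 1

Regard the states as the vertices of a directed graph whose edges are the transitions on the observations $0$ and $1$. A *class* is a strongly connected set of states that no edge leaves. Let $B=C_1^S$, where $C_1\ge100$ is a sufficiently large constant. Let $K$ and $T$ be positive integers, and put $L_0=S(3KB^4+1)$. Call a time of the infinite run *near* if the lag is at most $K$.

We prove three arguments.

**(i)** Suppose that at a stopping time both backlogs are zero, and the state is in a class containing both $X$-states and $Y$-states. Count time from there, and let $\zeta\le\infty$ be the first near time greater than $L_0$. Then, given the history,
$$\mathbb E\min(\zeta,T)\ge c^{L_0+1}\sqrt T/B^3.$$

**(ii)** The expected number of near times up to $T$ is at most $\sqrt T\exp(KC^S)$.

**(iii)** The bound in (ii) implies the theorem.

### Proof of argument (i)

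*Choice of side.* If the encoder is fed independent iid Bernoulli$(p_X)$ and Bernoulli$(p_Y)$ sequences, its state is an irreducible Markov chain on the class. Let $\rho$ be the stationary mass of the $Y$-states divided by that of the $X$-states, and let $v=\rho s_X/s_Y$. Exchanging the roles of $X$ and $Y$ replaces $v$ by $1/v$. Statement (i) concerns only head movements, and the proof uses only that the bit pairs are iid with nondegenerate marginals. We may therefore assume $v\ge1$.

*Cells and labels.* Cut the fresh columns just before each column that carries a bit of $\mathbf Y$. For $j\ge1$, cell $j$ starts at the $j$-th fresh bit of $\mathbf Y$, which we call $Y_j$. Cell $0$ is what precedes cell $1$. The cells are independent.

Let $\xi_j$ be the string of $\mathbf X$-bits in cell $j$. For $j\ge1$, it consists of the $\mathbf X$-bit of the first column, present with probability $s_X$, followed by $G_j$ inserted iid Bernoulli$(p)$ bits. Here $G_j$ is geometric on $\{0,1,\dots\}$ with mean $s_Xd_Y/s_Y>0$. Thus $\mathbb E|\xi_j|=s_X/s_Y$. The string $\xi_0$ consists of inserted bits only.

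For the analysis, give cell $j\ge1$ a *tag*, equal to $\mathbf 1\{G_j\ge1\}$ flipped independently with probability $1/3$. Its *label* $\lambda_j$ consists of $Y_j$ and the tag. The tag is independent of the first column and takes each value with probability at least $1/3$. Also
$$\kappa:=\mathbb E[G_j\mid\text{tag}=1]-\mathbb E[G_j\mid\text{tag}=0]>0.$$
Since $d_X,d_Y>0$, every binary string $w$, including the empty one, satisfies
$$\mathbb P(\xi_j=w\mid\lambda_j)\ge c^{|w|+1},\qquad \mathbb P(\xi_0=w)\ge c^{|w|+1}.\tag{A.1}$$

*Operators.* Start the encoder in an $X$-state $\sigma$ of the class. Supply a string $w$ as its $\mathbf X$-bits and independent iid Bernoulli$(p_Y)$ bits as its $\mathbf Y$-bits. Stop when it is in an $X$-state $\sigma'$ with $w$ used up, and let $N$ be the number of $\mathbf Y$-bits read. When $w$ has the law of $\xi_j$ given $\lambda_j=\lambda$, define
$$\Phi_\lambda f(\sigma)=\mathbb E[N+f(\sigma')]=g_\lambda(\sigma)+P_\lambda f(\sigma).$$
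Here $g_\lambda(\sigma)=\mathbb EN$, and $P_\lambda$ is a stochastic matrix on the $X$-states of the class. For all $\lambda,\sigma,\sigma'$,
$$P_\lambda(\sigma,\sigma')\ge 1/B,\qquad \mathbb P(1\le N\le2S)\ge1/B,\qquad \mathbb EN^2\le B.\tag{A.2}$$

For the first bound, prescribe a shortest path from $\sigma$ to $\sigma'$ and use (A.1). For the second, prescribe a walk of length at most $2S$ through a $Y$-state to an $X$-state. For the third, note that from any state an $X$-state is reached within $S$ transitions with probability at least $c^S$. Hence $N$ is at most a sum of $|w|$ waiting times, each with second moment at most $C^S$, and $\mathbb E|w|^2\le C$.

It follows that $1/B\le g_\lambda\le B$ and
$$\operatorname{osc}(P_\lambda f)\le(1-1/B)\operatorname{osc}f.\tag{A.3}$$

*A potential.* Let $\Phi f=g+Pf$ be the corresponding operator when $w$ is a single Bernoulli$(p)$ bit. The matrix $P$ is irreducible, and the stationary mean of $g$ is $\rho$. So the Poisson equation $\Phi h=h+\rho$ has a solution with $\min h=0$.

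All these operators are affine and commute with adding constants. Given only its length, $\xi_j$ is iid Bernoulli$(p)$. Averaging over the label therefore gives
$$\mathbb E_\lambda\Phi_\lambda h=h+v.\tag{A.4}$$
Since the inserted bits come last in $\xi_j$, we also have, for $\lambda=(y,\text{tag})$,
$$\Phi_\lambda h=\phi_y+\rho\,\mathbb E[G_j\mid\text{tag}],\tag{A.5}$$
where the function $\phi_y$ does not depend on the tag.

By (A.3) and (A.4), $\operatorname{osc}h\le B+(1-1/B)\operatorname{osc}h$, so $\operatorname{osc}h\le B^2$. For a word $u=\lambda_1\cdots\lambda_b$ of labels, put $\Phi_u=\Phi_{\lambda_1}\circ\cdots\circ\Phi_{\lambda_b}$ and $P_u=P_{\lambda_1}\cdots P_{\lambda_b}$. Induction gives
$$\operatorname{osc}(\Phi_uh)\le B^2,\qquad b/B\le\Phi_uh\le Bb+B^2.\tag{A.6}$$

*One step.* Return to the infinite run. Suppose the encoder is in an $X$-state $\sigma$, having read exactly $\xi_0,\dots,\xi_k$ and $Y_1,\dots,Y_{k+b}$, with $b\ge B^2$. Condition on these strings, the coins so far, and the labels $\lambda_1,\dots,\lambda_{k+b}$. Then $\xi_{k+1},\dots,\xi_{k+b}$ are independent, each with its law given its label, and the later cells are iid. Put
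$$u=\lambda_{k+1}\cdots\lambda_{k+b},\qquad W=\Phi_uh(\sigma).$$

A *step* consumes $\xi_{k+1}$ and ends in an $X$-state $\sigma'$. During the step the encoder reads $N$ new bits of $\mathbf Y$, whose labels form a word $u'$. The pair $(N,\sigma')$ has exactly the law used to define $\Phi_{\lambda_{k+1}}$. Let $u^-$ be $u$ without its first label. The old and new potentials are
$$W=\mathbb E[N+\Phi_{u^-}h(\sigma')],\qquad W'=\Phi_{u^-u'}h(\sigma').$$
With $e=P_{u^-}(\Phi_{u'}h-h)$, this gives
$$W'-W=\big[\Phi_{u^-}h(\sigma')-\mathbb E\Phi_{u^-}h(\sigma')\big]+e(\sigma')-\mathbb EN.\tag{A.7}$$

Since $|\Phi_\lambda h-h|\le2B^2$, we have $|e|\le2B^2N$. Hence $|W'-W|\le2B^2(1+N)$, and
$$\mathbb E(W'-W)^2\le16B^5.\tag{A.8}$$

By (A.4), $\Phi_{u'}h-h-v|u'|$ is a vector-valued martingale with bounded increments as labels are appended to $u'$. The decision to read another bit of $\mathbf Y$ depends only on $\xi_{k+1}$, the coins and the earlier labels. Thus $N$ is an integrable stopping time, and $\mathbb Ee(\sigma)=v\,\mathbb EN$ at the fixed state $\sigma$. By (A.3) and (A.6), $\operatorname{osc}e\le2B^2(1-1/B)^{b-1}$. Replacing $e(\sigma')$ by $e(\sigma)$ in (A.7) and using $v\ge1$, we obtain
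$$\mathbb EW'\ge W-2B^2\exp(-(b-1)/B).\tag{A.9}$$

We absorb the error term by convexity. Let $f(x)=x-\ln(1+x)$ for $x\ge0$, so that $0\le f'\le1$ and $f''(x)=(1+x)^{-2}$. On the event $1\le N\le2S$, condition on everything in the step except the last tag of $u'$. That tag retains its unconditional law, since it does not influence the step.

By (A.5), $W'$ then takes two values that differ by $\rho\kappa\ge\kappa s_Y/s_X$, each with probability at least $1/3$. Its conditional variance is thus at least $8/B$, if $C_1$ is large. Both values satisfy $1+W'\le2Bb$ by (A.6). The gain in Jensen's inequality on this event is therefore at least $B^{-3}b^{-2}$. By (A.2) and (A.9),
$$\mathbb Ef(W')\ge f(W)+B^{-4}b^{-2}-2B^2\exp(-(b-1)/B)\ge f(W),\tag{A.10}$$
where the last inequality uses $b\ge B^2$ and $B\ge100$.

*The excursion.* From the starting state, choose a walk of length at most $L_0$ that reads at least $3KB^4$ bits of $\mathbf Y$ and ends in an $X$-state. With probability at least $c^{L_0+1}$, the string $\xi_0$ equals the $\mathbf X$-bits of this walk, and the $\mathbf Y$-bits and coins also follow it. Condition on this event.

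Let $W_0,W_1,\dots$ be the potentials before the successive steps. Let $\tau$ be the number of steps until $b<KB^2$. By (A.6), $W_0\ge3KB^3$, and $W_\tau\le2KB^3$ if $\tau<\infty$. In that case $f(W_\tau)\le f(W_0)-1$.

Let $M$ be the martingale part, started at zero, of the stopped submartingale $f(W_k)$. Put $Z=1+M_{\min(\tau,T)}$ and $\mu=\mathbb E\min(\tau,T)\ge1$. Then $\mathbb EZ=1$, and $Z\le0$ on $\{\tau\le T\}$. By (A.8), $\mathbb EZ^2\le17B^5\mu$. The Cauchy–Schwarz and Markov inequalities give
$$1\le\mathbb P(\tau>T)\,\mathbb EZ^2\le17B^5\mu^2/T.$$
Hence $\mu\ge\sqrt T/B^3$.

Throughout these $\tau$ steps the lag is at least $KB^2-1>K$. By the end of the $k$-th step, at least $k$ bits of $\mathbf Y$ have been read. So $\zeta\ge\tau$, which proves (i).

### Proof of argument (ii)

Let $L=(K+1)S+L_0+1$. Let $s$ be a stopping time that is near, and let $s'\le\infty$ be the first near time that is at least $s+L$. We claim that
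$$\mathbb E[\min(s'-s,T)\mid\text{history at }s]\ge c^L\sqrt T/B^3.\tag{A.11}$$

We steer the encoder by prescribing coins and fresh columns. When it reads a sequence with no backlog, we prescribe that the next column carry a chosen bit of that sequence and no bit of the other. Each prescription has probability at least $c$ and creates no backlog.

Suppose $b_X>0$; the case $b_Y>0$ is symmetric. If an $X$-state is reachable, steer along a shortest path to one and let the encoder read a backlogged bit. Repeat this. After at most $KS$ transitions, either the backlog is zero or no $X$-state is reachable. In the first case, steer into a class in at most $S$ further transitions.

If that class has both $X$-states and $Y$-states, then (i) gives (A.11). In every other case at most one head ever moves again, and its next bit lies beyond the frontier. After $K+1$ more reads the lag exceeds $K$ forever. Thus $s'=\infty$, and (A.11) holds again.

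Now put $s_0=0$ and $s_{i+1}=s_i'$. Every near time lies in some interval $[s_i,s_i+L)$. Moreover,
$$\sum_{i:\,s_i\le T}\min(s_{i+1}-s_i,T)\le2T.$$
Taking expectations and using (A.11), the expected number of near times up to $T$ is at most $2LB^3c^{-L}\sqrt T$. Since $L\le CKB^5$, this proves (ii).

### Proof of argument (iii)

Put $\ell=\lceil\log\log n\rceil$ and $K=\ell^3$. Choose the constant in the theorem so that the quantity $C^S$ in (ii) is at most $\sqrt{\log n}$. The expected number of near times up to $2n$ is then at most $n^{1/2+o(1)}$.

Divide a run into *epochs*, where epoch $k$ ends just after $X_{k\ell}$ is read. Let $w_k$ be the $k$-th block of $\ell$ bits of the extended $\mathbf X$. Fix $0<\epsilon<h_2(p)$, and call an epoch *cheap* if it outputs fewer than $\ell(h_2(p)-\epsilon)$ bits.

We use a counting argument in the manner of [6]. Consider all terminating runs on inputs of length at most $n$. For $y\in\{0,1\}^{\ell^2}$, let $\mathcal W(y)$ be the set of source blocks read in cheap epochs that consume a prefix of $y$ and receive no report that $\mathbf Y$ is exhausted. Let $\mathcal W_0$ be the set of source blocks read in cheap epochs that begin with all of $\mathbf Y$ consumed.

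In either family, the block is determined by the initial state, the final state, the number of $\mathbf Y$-bits consumed and the output. Otherwise we could substitute the block and coins of one epoch into the run containing another. This would change the source without changing the side-information or the output, contradicting losslessness.

Each of these sets thus has at most $S^2(\ell^2+1)2^{\ell(h_2(p)-\epsilon)+1}$ elements. Since $\log S=o(\ell)$, the asymptotic equipartition property shows that each has Bernoulli$(p)$ probability at most some $\delta_n\to0$, uniformly in $y$.

In the infinite run, let $y_k$ be the next $\ell^2$ unread bits of $\mathbf Y$ at the start of epoch $k$. A cheap epoch $k$ of the actual run satisfies one of the following.

- It has $w_k\in\mathcal W_0$. There are at most $\delta_nn/\ell$ such epochs in expectation.
- It contains the first report that $\mathbf Y$ is exhausted, or it reads more than $\ell^2$ bits of $\mathbf Y$. There are at most $1+n/\ell^2$ such epochs.
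- It is also an epoch of the infinite run, starts by time $2n$, and has $w_k\in\mathcal W(y_k)$.

We split the last possibility according to the backlogs at the start of the epoch.

If $b_Y\ge\ell^2$, then $y_k$ is determined by the history and $w_k$ is fresh. This case contributes probability at most $\delta_n$.

If $b_X\ge\ell$, then $w_k$ is determined by the history and $y_k$ is fresh. Let $\psi(w)$ be the probability that $w\in\mathcal W(y)$ for an iid Bernoulli$(p_Y)$ string $y$. This case contributes at most $\mathbb E\psi(w_k)\le\delta_n$, because the unconditional law of $w_k$ is iid Bernoulli$(p)$.

In the remaining case, let $t$ be the column of $X_{(k-1)\ell}$, with $t=0$ for $k=1$. Unless the epoch starts at a near time, one of two events occurs. Either the $K$ columns after $t$ carry fewer than $\ell$ bits of $\mathbf X$, or $t\ge K$ and the $K$ columns ending at $t$ carry fewer than $\ell^2$ bits of $\mathbf Y$. These events do not depend on the encoder. By Chebyshev's inequality, they have probability $o(1)$ uniformly in $k$.

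The expected number of cheap epochs is therefore $o(n/\ell)$. The expected number of complete epochs is at least $s_Xn/\ell-1$. Hence
$$\mathbb E[L_M]\ge s_Xn(h_2(p)-\epsilon)-o(n).$$
Since $\epsilon$ is arbitrary, Theorem 1 follows. ∎

## Appendix B: Proof of Theorem 2

We first count states. A coin with rational success probability $u/v$ can be simulated with $O(\log v)$ states. Generate a uniform integer of $\lceil\log v\rceil$ bits, most significant bit first, while comparing it with $u$ and $v$. Start again if it is at least $v$.

Level $k$ uses a bounded number of such coins, a bounded number of flags, and a counter for the position within a block. The counter is never in use during a coin simulation. For rational parameters, all denominators at level $k$ have $O(k)$ bits. Since the levels grow geometrically, tracking takes $\sum_kO(k)=O(m)$ states.

For general parameters, the encoder replaces $s_X,s_Y,p_X^k,p_Y^k$ by rationals with $O(m)$ bits and error at most $r^{-3}$. Each of the $O(\log m)$ levels then takes $O(m)$ states. The estimates below include these rounding errors. In both cases, the coding stage multiplies the number of states by a constant depending on $\ell$.

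Define the *offset* $\Delta=b_X/s_X-b_Y/s_Y$. We prove three arguments, for large $n$.

**(i)** Suppose a round starts at offset $\Delta$ with $|\Delta|\le r$, and changes the offset by $D$. Given the history,
$$\mathbb ED^2\le C,\qquad \Delta\,\mathbb ED\le C-c|\Delta|^\beta,\qquad \mathbb P(|D|>r^{3/4})\le C\exp(-cr^{1/10}).$$

**(ii)** Let $b(s)$ be the total backlog at time $s$ of the infinite run. Then $\max_{s\le2n+1}b(s)\le2n^{2/3}$ with probability $1-o(1)$, and
$$\lim_{K\to\infty}\limsup_{n\to\infty}\frac1n\,\mathbb E\,\#\{s\le2n:b(s)>K\}=0.$$

**(iii)** Any tracking stage that satisfies (ii) yields rate at most $R_{opt}+\epsilon$ for suitable $N$ and $\ell$.

### Proof of argument (i)

Level $k$ is selected with a probability $w_k$ satisfying $c\le w_kk^4r_k\le C$. If the heads have read $i$ bits of $\mathbf X$ and $j$ bits of $\mathbf Y$, and the frontier is $t$, then
$$\Delta=M_t+\Big(\frac j{s_Y}-\frac i{s_X}\Big),\qquad M_t=\sum_{u\le t}\Big(\frac{1-D_{X,u}}{s_X}-\frac{1-D_{Y,u}}{s_Y}\Big).\tag{B.1}$$
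Here $M$ is a random walk with bounded centered increments. We call the other term the *control term*.

*Moments.* Condition on the level $k$ and the order $(A,A')$. Let $\Lambda$ be the number of bits read in the round plus the advance of the frontier. The number of bits read is bounded by a quantity that depends only on the coins and has second moment $O((kr_k)^2)$. The frontier advances by at most the number of fresh columns needed to supply that many bits of each sequence. Thus
$$\mathbb E[\Lambda^2\mid k]\le C(kr_k)^2.\tag{B.2}$$

Given the coins, the final frontier is a stopping time for the fresh columns. By Wald's identities, the change of $M$ has mean zero and second moment $O(kr_k)$.

Each block together with its push changes the control term by an independent amount, with mean $O(kr^{-3})$ and variance $O(k^2)$. So does step (c). Step (e) contributes second moment $O(r_k)$. Let $D_1$ be the change of offset during step (b), to which the same reasoning applies. For either order,
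$$\mathbb E[D^2\mid k]\le Ck^2r_k,\qquad\mathbb E[D_1^2\mid k]\le Ck^2r_k.\tag{B.3}$$
Averaging with the weights $w_k$ gives $\mathbb ED^2\le C$.

*Tail.* Outside an event of probability $C\exp(-cr^{1/10})$, all of the following hold.

- Each window has at most $r^{1.1}$ blocks, and each push in (c) and (e) reads at most $r^{0.6}$ bits, by the geometric tails.
- The windows change the control term by at most $r^{0.7}$, by Bernstein's inequality.
- The frontier advances by at most $r^{1.2}$ columns, by Chernoff's bound.
- Over the next $r^{1.2}$ columns, $M$ moves by at most $r^{0.7}$, by Hoeffding's maximal inequality.

Then $|D|=O(r^{0.7})$, which proves the tail bound.

*Drift.* Let $\mathcal H$ consist of the history, the level, the order, all deletion indicators, and the coins that govern head movements in (b)–(d). Then $\mathcal H$ determines the columns of every block, and the fresh bit pairs remain iid given $\mathcal H$.

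For $u=1,2$, let $N_u$ be the number of blocks in window $u$, and let $F_u$ indicate that one of them is all ones. Since the dummy coins are independent,
$$\mathbb E[e_1e_2\mid\mathcal H]=\operatorname{Cov}(F_1,F_2\mid\mathcal H)+\mathbb E[e_1\mid\mathcal H]\,\mathbb E[e_2\mid\mathcal H].$$
One head starts the round with no backlog, so its window is fresh. The dummy coins cancel the mean of that window's score, up to $O((N_1+N_2)r^{-3})$.

Let $c_k^{AA'}$ be the mean of the conditional covariance, for level $k$ and order $(A,A')$. In step (e), a push of $X$ lowers the control term and a push of $Y$ raises it. Hence
$$\mathbb ED=\frac12\sum_kw_k\lceil\sqrt{r_k}\rceil\,\big(c_k^{XY}-c_k^{YX}\big)+O(r^{-2}).\tag{B.4}$$

Harris's inequality [11] states that increasing functions of independent bits have nonnegative covariance. Condition (4.1) gives $\theta>p_*^{3/2}>p_Xp_Y$, so $q<1/2$. Therefore the conditional mean, given $\mathbf Z_X$, of an increasing function of $\mathbf Z_Y$ is increasing in $\mathbf Z_X$. It follows that an increasing function of $\mathbf Z_X$ and an increasing function of $\mathbf Z_Y$ have nonnegative covariance given $\mathcal H$. The same holds for two decreasing functions. In particular, $\operatorname{Cov}(F_1,F_2\mid\mathcal H)\ge0$.

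For bounded $|\Delta|$, the drift bound follows from $\mathbb ED^2\le C$. By symmetry we may thus assume that $\Delta$ is positive and larger than a suitable constant. Then $b_X=s_X\Delta$ and $b_Y=0$.

*The order $(X,Y)$.* The conditional covariance vanishes unless the windows share a column. If they do, the $X$-head leads at the end of step (b), so $D_1\le-\Delta$. By (B.3) and Markov's inequality, $c_k^{XY}\le Ck\sqrt{r_k}/\Delta$. These terms contribute at most
$$\frac C\Delta\sum_kw_kkr_k\le\frac C\Delta\tag{B.5}$$
to (B.4).

*The order $(Y,X)$.* Let $k$ be the smallest level with $r_k\ge\Delta$. The preceding level $k'$ satisfies $k\le ak'+1$. Hence $r_k\le C\Delta^a$ and $k=\Theta(\log\Delta)$. By (4.2), $a<4/3$.

Call a block of the first window a *twin* if a block of the second window occupies exactly the same columns. Suppose both windows are fresh and there are $J$ twins. Write $1-F_u=U_uV_u$. Here $U_u$ indicates that none of the $J$ paired blocks of window $u$ is all ones, and $V_u$ indicates the same for its other blocks.

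Given $\mathcal H$, the pair $(U_1,U_2)$ is independent of $(V_1,V_2)$, and $\operatorname{Cov}(V_1,V_2)\ge0$. Put $\pi=(1-p_X^k)(1-p_Y^k)$ and $\eta=\theta^k-(p_Xp_Y)^k\ge c\theta^k$. Then, with expectations given $\mathcal H$,
$$\operatorname{Cov}(F_1,F_2)\ge\mathbb EV_1\,\mathbb EV_2\,\big[(\pi+\eta)^J-\pi^J\big]\ge cJ\theta^k(1-p_*^k)^{N_1+N_2}.\tag{B.6}$$

We now count twins. With probability at least $c$, both $N_1$ and $N_2$ lie in $[r_k,2r_k]$. The last factor of (B.6) is then at least $c$. Condition on this event, and put $J_0=\lfloor s_Xs_Y\Delta/(8k)\rfloor$. Call a block *clean* if it occupies $k$ consecutive columns with no deletion in either sequence.

By Chebyshev's inequality, each of the following has probability tending to one as $\Delta\to\infty$.

1. During step (b) the $X$-head clears its initial backlog, so both windows are fresh. Indeed, it reads order $kr_k\ge k\Delta$ bits.
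2. At the end of step (b), $s_X\Delta/2\le b_X\le2\Delta$. This follows from (B.3), since $k^2r_k=o(\Delta^2)$.
3. The last $J_0$ blocks of the first window span at most $s_X\Delta/4$ columns. Their mean span is at most half of this.
4. At least $J_0(s_Xs_Y)^k/2$ of these blocks are clean. They are clean independently, each with probability at least $(s_Xs_Y)^k\ge r_k^{-\gamma}$, and $J_0r_k^{-\gamma}\to\infty$.

Suppose all four hold. At the end of step (b), the frontier is the last column of the first window. The $X$-head has at least $s_X\Delta/4\ge k$ unread bits before these $J_0$ blocks. It has at most $2\Delta\le kN_2$ unread bits up to their end.

In step (c) the $X$-head reads an independent number of bits, which takes each value in $\{0,\dots,k-1\}$ with probability at least $c/k$. For each clean block, one of these values makes it a twin. Hence (B.6) gives
$$c_k^{YX}\ge\frac{cJ_0(s_Xs_Y\theta)^k}{k}\ge\frac{c\,\Delta\,r_k^{-1-\gamma}}{k^2}.$$
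In (B.4), drop the nonpositive terms $-c_{k'}^{YX}$ for $k'\ne k$. Using (B.5) and (4.2), we get
$$\Delta\,\mathbb ED\le C-c\,\Delta^2r_k^{-3/2-\gamma}k^{-6}\le C-c\Delta^\beta.$$
This proves (i).

### Proof of argument (ii)

Let $\Delta_\nu$ be the offset at the start of round $\nu$, with $\Delta_0=0$. Let $\tau$ be the first $\nu$ with $|\Delta_\nu|>r$. Each round reads at least two bits, so the first $2n$ rounds cover all times up to $2n+1$.

We first show $\mathbb P(\tau\le2n)=o(1)$ by an exponential drift argument, as in [12]. For $\Delta\in[r/2,r]$, argument (i) gives $\mathbb ED\le-cr^{\beta-1}$. Put $\widetilde D=\min(D,r^{3/4})$ and $\alpha=c'r^{\beta-1}$, with $c'$ small. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb E\exp(\alpha\widetilde D)\le1+\alpha\,\mathbb ED+\alpha^2\,\mathbb ED^2\le1.$$

Suppose $\tau\le2n$, $\Delta_\tau>r$, and no earlier round has $|D|>r^{3/4}$. Then there is a stretch of consecutive rounds, all starting in $[r/2,r]$, whose increments $\widetilde D$ sum to at least $r/4$. For a given first round of the stretch, the maximal inequality for nonnegative supermartingales bounds the probability by $\exp(-\alpha r/4)$. The case $\Delta_\tau<-r$ is symmetric. A union bound, the tail bound in (i), and $r^\beta\ge(\log n)^2$ give
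$$\mathbb P(\tau\le2n)\le Cn\exp(-cr^\beta)=o(1).$$

For $\nu<\tau$, argument (i) also gives $\mathbb E[\Delta_{\nu+1}^2-\Delta_\nu^2\mid\text{history}]\le C-c|\Delta_\nu|^\beta$. Summing,
$$\mathbb E\sum_{\nu<\min(\tau,2n)}|\Delta_\nu|^\beta\le Cn.\tag{B.7}$$

Let $\Lambda_\nu$ be the value of $\Lambda$ in round $\nu$. The round contains at most $\Lambda_\nu$ reads, and the backlog during it is at most $|\Delta_\nu|+\Lambda_\nu$. By (B.2), the probability that $\Lambda_\nu>n^{2/3}$ for some $\nu<2n$ is $O((mr)^2n^{-1/3})=o(1)$. This proves the first claim.

For the second claim,
$$\mathbb E\,\#\{s\le2n:b(s)>K\}\le o(n)+\mathbb E\sum_{\nu<\min(\tau,2n)}\Lambda_\nu\big(\mathbf 1\{|\Delta_\nu|>K/2\}+\mathbf 1\{\Lambda_\nu>K/2\}\big).$$
Given the history, $\mathbb E\Lambda_\nu\le C\sum_kw_kkr_k\le C$. By (B.7) and (B.2), the right side is at most
$$o(n)+CnK^{-\beta}+Cn\sum_{k\ge1}k^{-3}\min(1,kr_k/K).$$
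The last sum does not depend on $n$, and it tends to zero as $K\to\infty$. This proves (ii).

### Proof of argument (iii)

Cut the columns into consecutive *segments* of length $N$. Let $H_N$ be $H(\mathbf X|\mathbf Y)$ for the model of length $N$. The segment instruction that describes a given segment has expected length at most $H_N+\log(N+1)+3$.

Call a segment *open* if some but not all of its bits have been read, counting both sequences. An open segment contains the frontier or a backlogged bit. So at time $s$, the open segments hold at most $2N(b(s)+1)$ bits.

One admissible script for a batch uses a segment instruction for each nonempty segment read entirely within the batch. It handles every other bit by a literal or a skip, at a cost of at most three bits. Each such bit belongs to a segment that is open at the start or the end of the batch. We can therefore charge the literals and skips to the batch boundaries, with a charge of at most $6\min(\ell,2N(b(s)+1))$ to a boundary at time $s\ge1$.

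Each time $s\ge1$ is a boundary with probability $1/\ell$, independently of the columns and the tracking stage. For every $K$, the expected total charge is thus at most
$$\frac{24N(K+1)n}{\ell}+6\,\mathbb E\,\#\{s\le2n:b(s)>K\}.$$

It remains to count the final literals. At most $\ell$ of them come from the unfinished batch. If a read reports that $\mathbf Y$ is exhausted, the same read in the infinite run moves the frontier past column $n$. All remaining bits of $\mathbf X$, of which there are at most $n$, are then backlog. By (ii), their expected number is $o(n)$. Altogether,
$$\frac{\mathbb E[L_M]}n\le\frac{H_N+\log(N+1)+3}N+\frac{24N(K+1)}\ell+\frac6n\,\mathbb E\,\#\{s\le2n:b(s)>K\}+o(1).$$
Choose $N$, then $K$, and then $\ell$ sufficiently large. This proves (iii) and Theorem 2. ∎

Finally, consider the greedy scan of Section III-B. While it matches bit $i+1$, both the backlog and the number of reads are at most $e_i+G_i+1$. These variables have uniformly exponential tails, so (ii) holds. Argument (iii) then gives the bounded-memory claim made there.
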